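# Accurate Voting Orders in Social Polls

Claude

*Autonomous unpublished manuscript*

## Abstract

In a social poll, agents vote one at a time and may be swayed by friends who voted earlier. We ask whether some voting order makes the poll report the true support of every candidate. We assume only that each agent votes for her top choice or repeats the vote of an earlier friend. With $m$ candidates and at most $\Delta\ge1$ friends per agent, we prove that in some order every candidate falls short of its true support by less than $2\Delta$ and exceeds it by at most $2\Delta\ln m$. Over this class of influence rules, the first bound is exactly optimal, and it implies Haxell's theorem on independent transversals. The second is optimal up to a constant factor for $\Delta\ge2$. Hence, for $\Delta\ge 2$ and $m\ge3$, the lead that guarantees being a possible winner is $\Theta(\Delta\log m)$. The proof is topological and does not give an efficient algorithm.

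## 1 Introduction

A poll is meant to measure how many people support each candidate. When voters can see how their friends voted, the measurement is distorted. One early vote can spread through a whole network, even if the network is a path. Two voting orders can therefore produce entirely different results.

Gaspers, Naroditskiy, Narodytska and Walsh [7] introduced a model of such *social polls*. They studied the complexity of deciding whether a candidate wins in some order, or in every order. We ask a different question about their model: among all the results that the voting orders produce, is there always one that is nearly correct?

It is easy to treat one candidate fairly. If its supporters vote first, it loses no votes, and if they vote last, it gains none. It is less clear that all candidates can be treated fairly at once. Exchanging two consecutive voters can change almost every later vote. Influence also need not be monotone, since a vote for one candidate can break a local majority for a second and thereby help a third.

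We show that a nearly correct order nevertheless exists, provided that an agent abandons her top choice only to copy a friend. Its error depends on the maximum degree and the number of candidates, but not on the number of agents. Losses and gains behave differently. Losses can be bounded in terms of the degree alone, whereas some candidate may have to gain an amount logarithmic in the number of candidates.

## 2 Problem Statement

We use the general model of [7]. The agents are the vertices of a finite graph $G=(V,E)$, and adjacent agents are *friends*. There is a set $\mathcal C$ of $m$ candidates. Each agent $x$ has a top choice $p_1(x)\in\mathcal C$ and a positive integer weight $w(x)$. The poll is *unweighted* if all weights are $1$. The agents vote in some order. A *choice function* determines the vote of $x$ from the identity of $x$, the set of her friends who have already voted, and their individual votes.

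We call the poll *imitative* if every agent always votes either for her top choice or for a candidate chosen by an earlier friend. Some assumption of this kind is needed to relate votes to preferences. We make no other assumption on the choice function.

The *supporters* of $c$ are the agents with top choice $c$, and $s(c)$ is their total weight. For $B\subseteq\mathcal C$, put $s(B)=\sum_{c\in B}s(c)$. For a given order, $\operatorname{score}(c)$ is the total weight of the agents who vote for $c$. The *gain* of $c$ is $\operatorname{score}(c)-s(c)$, and its *loss* is the negative of its gain. A candidate is a *possible winner* if it has a highest score in some order. The *lead* of $c^*$ is $s(c^*)-\max_{c\ne c^*}s(c)$.

Throughout, $\Delta$ is a positive integer such that the friends of any agent have total weight at most $\Delta$. In an unweighted poll, it bounds the maximum degree. We write $H_m=1+\frac12+\dots+\frac1m$, so that $H_m-1\le\ln m$.

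**Refined model.** The main example in [7] gives each agent a set of $k$ preferred candidates, which includes her top choice. She follows a strict majority of her earlier friends if that majority chose a preferred candidate, and otherwise votes for her top choice. These polls are imitative.

## 3 Overview of Results

Our main result (Theorem 1) is that every imitative poll, weighted or not, has a voting order with

$$s(c)-2\Delta\;<\;\operatorname{score}(c)\;\le\;s(c)+2\Delta(H_m-1)\qquad\text{for all }c\in\mathcal C. \tag{1}$$

Thus a lead of $2\Delta H_m$ makes a candidate a possible winner (Corollary 1). Unweighted imitative polls admit error $O(\sqrt{|E|H_m})$ with no bound on the degrees (Corollary 2). If such a poll may be closed slightly early and every candidate has at least $2\Delta-1$ supporters, then all true margins can be reproduced exactly (Theorem 2).

Table 1 compares the upper and lower bounds. The matching lower bounds use choice functions outside the refined model. Within that model, our bound on losses is optimal up to a factor of two, and the other two bounds are optimal up to a constant factor for fixed $m$.

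| Quantity | Upper bound | Lower bound, imitative polls | Lower bound, refined model |
|---|---|---|---|
| largest loss in the best order | $2\Delta-1$ (Thm 1) | $2\Delta-1$ for $m\ge2\Delta$ (Thm 3) | $\Delta$ |
| largest gain in the best order | $2\Delta(H_m-1)$ (Thm 1) | $\Omega(\Delta\log m)$ (Cor 3) | $\Delta$ |
| lead that ensures a possible winner | $2\Delta H_m$ (Cor 1) | $\Omega(\Delta\log m)$ (Cor 3) | $\Delta$ |

*Table 1: Worst-case bounds for $\Delta\ge2$ and $m\ge3$.*

## 4 Related work

Gaspers et al. [7] compute all achievable score functions of an unweighted refined poll when the treewidth and the number of candidates are bounded. They also show that the possible winner problem is NP-complete at maximum degree one. Corollary 1 shows that at bounded degree this hardness arises only for candidates whose lead is $O(\log m)$.

Chierichetti, Kleinberg and Panconesi [3] and Hajiaghayi, Mahini and Sawant [9] schedule a cascade between two options so as to favour one of them. Lu et al. [14] seek orders in which agents with noisy signals learn a binary ground truth. Our aim is instead to preserve every count in an arbitrary preference profile. We know of no earlier guarantee of this kind.

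The closest mathematical work concerns *independent transversals*, which are independent sets with one vertex in each class of a given vertex partition. Haxell [10] proved that one exists whenever the maximum degree is at most $\Delta$ and all classes have at least $2\Delta$ vertices. Szabó and Tardos [18] showed that this is sharp. See [11] for refinements and [8] for algorithms. Haxell's theorem follows from the lower inequality in (1) for one particular choice function (Section 7).

We build on the topological approach to transversals of Aharoni and Haxell [1] and Meshulam [15, 16]. Lemma 1 below is Meshulam's bound, with weights. Representing commuting actions by cubes is standard in concurrency theory [17]. Using such commutation to force a balanced outcome goes back to impossibility proofs in distributed computing [6, 12]. We also use a cubical parity argument in the style of Fan [5] and Kuhn [13], the method of acyclic models [4], and a coning operation familiar from shifted complexes [2]. The new steps are the bound for partly completed polls in Lemma 2 and the slowly growing carriers in the proof of Theorem 1, which produce the harmonic sum.

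## 5 Preliminaries

**Partial polls.** A *partial poll* $\sigma$ consists of a set $A$ of agents who have voted and an acyclic orientation of $G[A]$. The orientation records which of two friends voted first, so it determines all votes in $A$. Let $a_\sigma(c)$ be the weight cast for $c$, and let $r_\sigma$ be the weight of the *remaining* agents $V\setminus A$. Then

$$r_\sigma=\sum_{c\in\mathcal C}\bigl(s(c)-a_\sigma(c)\bigr). \tag{2}$$

A remaining agent $x$ *leans to* $c$ if she would vote for $c$ on voting next. We write $\sigma+x$ for the resulting partial poll. If $x$ and $y$ are not friends, then $\sigma+x+y=\sigma+y+x$, and $y$ leans to the same candidate at $\sigma$ and at $\sigma+x$. An *extension* of $\sigma$ is obtained by letting zero or more further agents vote. The empty poll is denoted by $\varnothing$.

**Homology.** All chain complexes are finite-dimensional over $\mathbb F_2$, and $\mathcal H_d$ denotes homology in degree $d$. A chain *contains* a basis element if its coefficient is $1$. For a graph $F$, the complex $\operatorname{Ind}(F)$ has as its basis the independent sets of $F$, including the empty set. A set $I$ has degree $|I|$ and boundary $\sum_{x\in I}(I-x)$. If $F$ is nonempty and has no edges, this is the augmented complex of a simplex, which is acyclic.

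**Lemma 1** (Meshulam). *Let $F$ be a vertex-weighted graph in which every neighbourhood has weight at most $\Delta$. If $w(V(F))>2\Delta d$, then $\mathcal H_d(\operatorname{Ind}(F))=0$.*

*Proof.* We use induction on the number of edges. The claim is clear if $d<0$ or $F$ has no edges. Otherwise take an edge $xy$, and let $F'=F-(N(x)\cup N(y))$. The quotient $\operatorname{Ind}(F-xy)/\operatorname{Ind}(F)$ is $\operatorname{Ind}(F')$ with degrees raised by two. This gives an exact sequence

$$\mathcal H_{d-1}(\operatorname{Ind}(F'))\to\mathcal H_d(\operatorname{Ind}(F))\to\mathcal H_d(\operatorname{Ind}(F-xy)).$$

Since $w(V(F'))>2\Delta(d-1)$, both outer terms vanish by induction. ∎

## 6 Accurate orders

We first develop tools for an imitative poll that satisfies the following condition. Each theorem will be reduced to this case.

> **(S)** Every candidate has $s(c)\ge2\Delta$, and there is an independent set $I_0$ consisting of one supporter of each candidate.

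**Cubes.** A *cube at $\sigma$* is a pair $(\sigma,I)$, where $I$ is an independent set of remaining agents. It has degree $|I|$ and boundary

$$\partial(\sigma,I)=\sum_{x\in I}\bigl[(\sigma,I-x)+(\sigma+x,I-x)\bigr].$$

The votes of non-friends commute, so $\partial^2=0$. A cube is *full* if every candidate has a vote in $\sigma$ or is leaned to by a member of $I$. The cubes that are not full span a subcomplex. Let $K$ be the quotient by it, with the full cubes as its basis.

Let $K_{\ge\sigma}$ be the subcomplex spanned by the full cubes at extensions of $\sigma$, and let $K^+$ be the subcomplex spanned by those at nonempty partial polls. Let $K[\sigma]$ be spanned by the full cubes at $\sigma$ itself, with the boundary $\partial_0$ that keeps only the terms at $\sigma$. Finally, put

$$Z_\sigma=\{c\in\mathcal C: s(c)-a_\sigma(c)\ge2\Delta\}.$$

By (S), this set includes every candidate without a vote in $\sigma$.

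**Lemma 2.** *If $\mathcal H_d(K[\sigma])\ne0$, then*

$$r_\sigma\le\sum_{c\in Z_\sigma}\bigl(s(c)-a_\sigma(c)\bigr)+2\Delta\,(d-|Z_\sigma|). \tag{3}$$

*If also $d<m$, then $Z_\sigma\ne\mathcal C$.*

*Proof.* For $B\subseteq\mathcal C$, let $F_B$ be the graph induced by the remaining agents who do not lean to a member of $B$. For $Y\subseteq\mathcal C\setminus B$, let $Q(B,Y)$ be the quotient of $\operatorname{Ind}(F_B)$ by the sets in which some member of $Y$ is not leaned to. For $c\in Y$ there is a short exact sequence

$$0\to Q(B+c,\,Y-c)\to Q(B,\,Y-c)\to Q(B,Y)\to0.$$

Hence $\mathcal H_j(Q(B,Y))\ne0$ implies $\mathcal H_j(Q(B,Y-c))\ne0$ or $\mathcal H_{j-1}(Q(B+c,Y-c))\ne0$.

We have $K[\sigma]=Q(\emptyset,Y_0)$, where $Y_0$ is the set of candidates without a vote. Removing the members of $Y_0$ one at a time gives a set $B\subseteq Y_0$ with $\mathcal H_{d-|B|}(\operatorname{Ind}(F_B))\ne0$. By Lemma 1, $F_B$ has weight at most $2\Delta(d-|B|)$. As the poll is imitative, an agent who leans to a candidate without votes supports that candidate. Therefore

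$$r_\sigma\le s(B)+2\Delta(d-|B|).$$

This implies (3), because $B\subseteq Z_\sigma$, $a_\sigma$ vanishes on $B$, and $s(c)-a_\sigma(c)\ge2\Delta$ on $Z_\sigma\setminus B$. If $Z_\sigma=\mathcal C$, then (2) and (3) give $d\ge m$. ∎

**An adapted basis.** For each $\sigma\ne\varnothing$, choose a homogeneous basis of $K[\sigma]$ consisting of pairs $\beta,\partial_0\beta$ and of cycles $\gamma$ that represent a basis of its homology. We call the elements $\gamma$ *critical*. Replace each $\partial_0\beta$ by $\partial\beta$, and say that the elements $\beta,\partial\beta,\gamma$ *belong to* $\sigma$.

The replacement only adds cubes at proper extensions of $\sigma$, so it is a triangular change of basis. We obtain a basis of $K^+$ in which the elements belonging to extensions of $\sigma$ span $K_{\ge\sigma}$.

**Labels.** For each candidate $c$, take a complex with generator $1$ in degree zero, generators $\ell_c,u_c$ in degree one, and $\partial\ell_c=\partial u_c=1$. Let $T$ be the tensor product of these complexes. Its basis consists of the monomials

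$$\ell_Lu_U=\prod_{c\in L}\ell_c\prod_{c\in U}u_c,\qquad L,U\subseteq\mathcal C\text{ disjoint}.$$

By the Künneth formula, its only nonzero cycle of degree $m$ is $\prod_c(\ell_c+u_c)$. In particular:

$$\text{every cycle of degree $m$ that contains $\ell_{\mathcal C}$ also contains $u_{\mathcal C}$.} \tag{4}$$

Fix positive integer thresholds $t(c)$. The label $\ell_c$ will record the first vote for $c$, and $u_c$ the vote with which $c$ reaches $t(c)$. With brackets denoting indicators, put

$$\alpha_c(i)=[i>0]\,\ell_c+[i\ge t(c)]\,u_c,\qquad\text{so that}\quad\partial\alpha_c(i)=[0<i<t(c)].$$

Set $\psi(\sigma,I)=0$ if two members of $I$ lean to the same candidate. Otherwise set $\psi(\sigma,I)=\prod_c f_c$, where

$$f_c=\begin{cases}\alpha_c(a_\sigma(c))+\alpha_c\bigl(a_\sigma(c)+w(x)\bigr)&\text{if }x\in I\text{ leans to }c,\\[2pt]\partial\alpha_c(a_\sigma(c))&\text{if no member of }I\text{ leans to }c.\end{cases}$$

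**Lemma 3.** *The map $\psi$ is a chain map $K\to T$. If $\psi(\sigma,I)$ contains $\ell_Lu_U$, then:*

1. *$a_\sigma(c)<t(c)$ for all $c$;*
2. *$a_\sigma(c)=0$ for all $c\in L$;*
3. *for each $c\in U$, some $x\in I$ leans to $c$ and has $a_\sigma(c)+w(x)\ge t(c)$.*

*Proof.* If the members of $I$ lean to distinct candidates, then $\partial\psi(\sigma,I)=\psi\partial(\sigma,I)$ by the product rule.

Suppose instead that $x,y\in I$ both lean to $c$. Faces that drop a third member have image zero. The four faces that drop $x$ or $y$ either all have a repeated leaning, or have the same factors apart from $f_c$. In the latter case the four factors $f_c$ sum to zero. Indeed, writing $a=a_\sigma(c)$, each of $\alpha_c(a)$, $\alpha_c(a+w(x))$, $\alpha_c(a+w(y))$ and $\alpha_c(a+w(x)+w(y))$ occurs twice. So $\psi\partial(\sigma,I)=0$.

A cube that is not full has a repeated leaning or a factor $\partial\alpha_c(0)=0$, so $\psi$ is well defined on $K$. The three properties can be read off from the factors. ∎

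Let $e=(\varnothing,I_0)$. At $\varnothing$ everyone leans to her top choice, so $e$ is a full cube of degree $m$ and $\psi(e)$ contains $\ell_{\mathcal C}$. The faces $(\varnothing,I_0-x)$ are not full, so $\partial e\in K^+$. By Lemma 3(2), no chain in $\psi(K^+)$ contains $\ell_{\mathcal C}$.

**Theorem 1.** *Every imitative poll with $m$ candidates, in which the friends of each agent have total weight at most $\Delta$, has a voting order such that for all candidates $c$,*

$$s(c)-2\Delta<\operatorname{score}(c)\le s(c)+2\Delta(H_m-1).$$

*Proof.* Give each candidate one new isolated supporter of weight $2\Delta$. This changes no gain or loss, and it ensures (S). Suppose that no order has the stated property. We will construct a cycle that violates (4).

Let $D=\lfloor2\Delta(H_m-1)\rfloor$, and use the thresholds $t(c)=s(c)+D+1$. Define

$$\theta_0=\theta_1=D+1,\qquad\theta_{d+1}=\theta_d-\frac{2\Delta}{d+1}\quad(1\le d<m).$$

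Then $\theta_0\ge\dots\ge\theta_m=D+1-2\Delta(H_m-1)>0$.

**Carriers.** For $0\le d\le m$, define the *cost* of $c$ at $\sigma$ and level $d$ by

$$\kappa_{\sigma,d}(c)=\max\{0,\;s(c)+\theta_d-a_\sigma(c)\}.$$

Let $T(\sigma,d)$ be the subcomplex of $T$ spanned by the monomials $\ell_Lu_U$, of any degree, with

$$L\subseteq Z_\sigma\qquad\text{and}\qquad\sum_{c\in U}\kappa_{\sigma,d}(c)\le r_\sigma .$$

These subcomplexes have three properties.

(a) *$T(\sigma,d)\subseteq T(\sigma,d+1)$, and $T(\tau,d)\subseteq T(\sigma,d)$ if $\tau$ extends $\sigma$.* The first inclusion holds because costs do not increase with $d$. For the second, $Z_\tau\subseteq Z_\sigma$, and the cost of any set at $\sigma$ exceeds its cost at $\tau$ by at most $r_\sigma-r_\tau$.

(b) *$\psi(K_{\ge\sigma})\subseteq T(\sigma,0)$.* Suppose $\psi(\tau,I)$ contains $\ell_Lu_U$. By Lemma 3, $L\subseteq Z_\tau$, and $U$ costs at most $w(I)\le r_\tau$ at $\tau$ and level $0$. Now apply (a).

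(c) *$u_{\mathcal C}\notin T(\sigma,m)$.* By (2), the cost of $\mathcal C$ is at least $r_\sigma+m\theta_m>r_\sigma$.

**Adding the cheapest candidate.** Fix $\sigma$ and $d<m$ with $\mathcal H_d(K[\sigma])\ne0$. Write $Z=Z_\sigma$ and $\kappa=\kappa_{\sigma,d}$. By Lemma 2 we have $Z\ne\mathcal C$. Choose $v$ of minimum cost in $\mathcal C\setminus Z$. We claim:

$$\text{if }Z\subseteq U,\ |U|=d,\ v\notin U\text{ and }u_U\in T(\sigma,d),\text{ then }u_{U+v}\in T(\sigma,d+1). \tag{5}$$

If $d=0$, then $U=Z=\emptyset$, and (3) gives $r_\sigma=0$. Thus $\sigma$ is a completed poll in which every loss is less than $2\Delta$. By our supposition, some candidate gains at least $D+1$ and so has cost zero. Hence $\kappa(v)=0$, and (5) holds.

Let $d\ge1$. Combining $\sum_{c\in U}\kappa(c)\le r_\sigma$ with (3) gives

$$\theta_d|Z|+\sum_{c\in U\setminus Z}\kappa(c)\le2\Delta\,|U\setminus Z|.$$

Since $\theta_d>0$ and $U\ne\emptyset$, the set $U\setminus Z$ is nonempty. It follows that $\kappa(v)\le2\Delta$.

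Put $\varepsilon=2\Delta/(d+1)$. If $\kappa(v)\le\varepsilon$, then $v$ has cost zero at level $d+1$, and (5) holds. Otherwise all $d+1$ members of $U+v$ cost more than $\varepsilon$: those outside $Z$ by the choice of $v$, and those in $Z$ because they cost more than $2\Delta$. Each of these costs drops by exactly $\varepsilon$ at level $d+1$. The new total is at most $r_\sigma+\kappa(v)-2\Delta\le r_\sigma$. This proves (5).

**Filling cycles.** For the same $\sigma$ and $d$, we show:

$$\text{every cycle of degree $d$ in $T(\sigma,d)$ is a boundary in $T(\sigma,d+1)$.} \tag{6}$$

Let $R$ be the subcomplex of $T(\sigma,d+1)$ spanned by its monomials $\ell_Lu_U$ with $Z\not\subseteq U$. Filter $R$ by $|U|$. For each fixed $U$, the set $L$ ranges over all subsets of the nonempty set $Z\setminus U$. The quotients of the filtration are therefore direct sums of augmented complexes of simplices, and $R$ is acyclic.

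Every other monomial of $T(\sigma,d+1)$ has $Z\subseteq U$, and hence $L=\emptyset$. Modulo $R$, its boundary is $\sum_{c\in U\setminus Z}u_{U-c}$.

Given a cycle $z$ as in (6), let $y$ be the sum of $u_{U+v}$ over the monomials $u_U$ of $z$ with $Z\subseteq U$ and $v\notin U$. By (5), $y\in T(\sigma,d+1)$. Modulo $R$, the chain $y$ is the cone with apex $v$ over the cycle $z$, so $z+\partial y\in R$. This cycle is a boundary in $R$, which proves (6).

**A chain homotopy.** We construct a linear map $\eta$ from the chains of $K^+$ of degree less than $m$ to $T$, raising degrees by one, such that

$$\partial\eta+\eta\partial=\psi. \tag{7}$$

We also require that if a basis element of degree $d$ belongs to $\sigma$, then its image lies in $T(\sigma,d+1)$ and does not contain $\ell_{\mathcal C}$.

On the pairs of the adapted basis, set $\eta(\beta)=0$ and $\eta(\partial\beta)=\psi(\beta)$. Then (7) holds on both elements. The further requirements follow from (a), (b) and $\beta\in K^+$.

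We treat the critical elements in order of increasing degree. Let $\gamma$ have degree $d<m$ and belong to $\sigma$, so that $\mathcal H_d(K[\sigma])\ne0$. Put $z=\psi(\gamma)+\eta(\partial\gamma)$. Since $\partial\gamma\in K_{\ge\sigma}$, induction together with (a) and (b) gives $z\in T(\sigma,d)$. By (7) in degree $d-1$, the chain $z$ is a cycle. Using (6), choose $\eta(\gamma)\in T(\sigma,d+1)$ of degree $d+1$ with boundary $z$. It does not contain $\ell_{\mathcal C}$, because $Z_\sigma\ne\mathcal C$.

**The contradiction.** By (7), $\psi(e)+\eta(\partial e)$ is a cycle of degree $m$. It contains $\ell_{\mathcal C}$, since its first summand does and its second does not. By (a) and (b) it lies in $T(\varnothing,m)$, so by (c) it does not contain $u_{\mathcal C}$. This contradicts (4). ∎

**Corollary 1.** *In an imitative poll, a candidate $c^*$ with lead at least $2\Delta H_m$ is the unique winner in some voting order.*

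*Proof.* In the order of Theorem 1, every other candidate $c$ satisfies
$$\operatorname{score}(c^*)>s(c^*)-2\Delta\ge s(c)+2\Delta(H_m-1)\ge\operatorname{score}(c).\qquad∎$$

A few agents with many friends do little harm, since they can vote last.

**Corollary 2.** *Every unweighted imitative poll has a voting order with $|\operatorname{score}(c)-s(c)|\le4\sqrt{|E|H_m}$ for all $c$.*

*Proof.* Let $d=\lfloor\sqrt{|E|/H_m}\rfloor$. The agents of degree at most $d$ vote first. By Theorem 1, they can be ordered with error at most $2dH_m$ relative to their own top choices; for $d=0$ this is immediate. At most $2|E|/(d+1)$ agents remain, and each changes any gain by at most one. Both contributions are at most $2\sqrt{|E|H_m}$. ∎

On planar networks and networks of bounded treewidth, the error is thus $O(\sqrt{|V|H_m})$.

If the poll may be closed early, we can prescribe the scores exactly.

**Theorem 2.** *Consider an unweighted imitative poll of maximum degree at most $\Delta$. For any integers $q(c)$ with $0\le q(c)\le\max\{0,\,s(c)-2\Delta+1\}$, some partial poll gives every candidate $c$ exactly $q(c)$ votes.*

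*Proof.* Discard the candidates with $q(c)=0$, and do not let their supporters vote. No other agent will then vote for them. If no candidate is left, take the empty poll. Otherwise each candidate left has at least $2\Delta$ supporters, and (S) holds by Haxell's theorem. Use the thresholds $t=q$.

Set $\eta(\beta)=0$, $\eta(\partial\beta)=\psi(\beta)$ and $\eta(\gamma)=0$. Suppose a critical element $\gamma$ of degree less than $m$ belongs to $\sigma$. By Lemma 2, some $c$ has $a_\sigma(c)\ge s(c)-2\Delta+1\ge t(c)$. By Lemma 3(1), $\psi$ vanishes on $K_{\ge\sigma}$, and hence so does $\eta$. Thus (7) holds on $\gamma$, and so it holds in all degrees less than $m$.

As before, $\psi(e)+\eta(\partial e)$ is a cycle containing $\ell_{\mathcal C}$, and by (4) it contains $u_{\mathcal C}$. This cycle lies in the image of $\psi$, so some $\psi(\sigma,I)$ contains $u_{\mathcal C}$. By Lemma 3, $a_\sigma(c)=q(c)-1$ for every $c$, and exactly one member of $I$ leans to each candidate. Letting $I$ vote gives the required partial poll. ∎

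In particular, if every candidate has at least $2\Delta-1$ supporters, we can take $q(c)=s(c)-2\Delta+1$. Only $m(2\Delta-1)$ agents are left out, and the margin between any two candidates is exactly the true margin.

## 7 Unavoidable errors

All polls in this section are unweighted. We begin with the refined model. Let the two sides of $K_{\Delta,\Delta}$ support $a$ and $b$, and let every agent have preferred set $\{a,b\}$. By induction along the order, everyone votes as the first agent did. One candidate therefore gains $\Delta=\sqrt{|E|}$, and the other loses as much. A third candidate with $2\Delta-1$ isolated supporters has lead $\Delta-1$ and never wins. This gives the last column of Table 1. It also shows that Corollary 2 is tight up to a constant factor for fixed $m\ge2$.

**Theorem 3.** *For every $\Delta\ge1$, there is an imitative poll of maximum degree $\Delta$, with at most $2\Delta$ candidates, in which every order makes some candidate lose at least $2\Delta-1$ votes.*

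*Proof.* Szabó and Tardos [18] partition the disjoint union of $2\Delta-1$ copies of $K_{\Delta,\Delta}$ into classes of size at least $2\Delta-1$ with no independent transversal. There are at most $2\Delta$ classes. Let each class support its own candidate, and number the agents. An agent copies the lowest-numbered friend who has voted, and votes for her top choice if there is none.

The first agent to vote for a candidate has no earlier friend and supports that candidate. No two such agents are friends. If every candidate received a vote, these agents would form an independent transversal. So some candidate receives no vote. ∎

The same choice function can be used on any graph of maximum degree $\Delta$ whose classes have size at least $2\Delta$. Theorem 1, whose proof does not use Haxell's theorem, then gives every candidate a vote and hence yields an independent transversal.

**Theorem 4.** *For all integers $t\ge1$ and $p\ge2$, there is an imitative poll with maximum degree $2t$ and $p3^p+p$ candidates in which every order makes some candidate gain at least $t(p-1)/2$ votes.*

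*Proof.* Let $M=p3^p$. The candidates are $b_1,\dots,b_p$ and $c_1,\dots,c_M$. Each $c_i$ starts a cascade that can be stopped only by moving votes towards candidates $b_j$ of higher index. Stopping all $M$ cascades gives some $b_j$ a large gain.

**Construction.** For each $i$, create a component with groups $X_0,\dots,X_p$ of $t$ agents each. Two agents are friends if they lie in consecutive groups. The group $X_0$ supports $c_i$, and $X_j$ supports $b_j$ for $j\ge1$. Number the agents, and put $X_{-1}=X_{p+1}=\emptyset$. An agent in $X_j$ uses the first of these rules that applies:

1. If someone in $X_{j+1}$ has voted, copy the lowest-numbered such agent.
2. If at least $t/2$ agents in $X_{j-1}$ have voted for $c_i$, vote for $c_i$.
3. Vote for the top choice.

The poll is imitative. Every agent in $X_j$ votes for $c_i$ or for some $b_h$ with $h\ge j$. For $j\ge1$, the earliest vote for $c_i$ in $X_j\cup\dots\cup X_p$, if there is one, must be cast in $X_j$ by rule 2. Hence:

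$$\text{nobody in $X_j\cup\dots\cup X_p$ votes for $c_i$ until at least $t/2$ agents in $X_{j-1}$ have.} \tag{8}$$

Fix an order. Call a group *captured* if at least $t/2$ of its members vote for $c_i$. If all groups of a component are captured, then $c_i$ gains at least $t(p+1)/2-t=t(p-1)/2$. We may therefore assume that every component has a group that is not captured.

**Stopping one cascade.** Let $X_J$ be the lowest such group in component $i$. By (8), nobody in a higher group votes for $c_i$.

We claim that every agent in $X_J$ who does not vote for $c_i$ uses rule 1. This is clear for $J=0$. For $J\ge1$, let $x$ be the agent whose vote first brings the number of votes for $c_i$ in $X_{J-1}$ to at least $t/2$. By (8), nobody in $X_J$ voted for $c_i$ before $x$. If anyone in $X_J$ had voted before $x$, rule 1 would thus have made $x$ vote for another candidate. So all of $X_J$ votes after $x$, and rule 3 is never used in $X_J$. This proves the claim.

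It follows that $J<p$, and that more than $t/2$ agents in $X_J$ vote for candidates $b_h$ with $h>J$.

**Counting the gains.** Give $b_j$ the value $3^{j-1}$ and each $c_i$ the value $0$. In one component, consider the total value of the votes minus the total value of the top choices. The groups above $X_J$ contribute at least zero. The groups $X_0,\dots,X_J$ contribute at least

$$\frac t2\,3^J-t\sum_{j=1}^J3^{j-1}=\frac t2.$$

Summing over the components gives

$$\sum_{j=1}^p3^{j-1}\bigl(\operatorname{score}(b_j)-s(b_j)\bigr)\ge\frac{Mt}2.$$

The coefficients sum to less than $3^p/2$, so some $b_j$ gains more than $Mt/3^p=pt$. ∎

**Corollary 3.** *Let $\Delta\ge2$ and $m\ge3$. Over imitative polls with $m$ candidates and maximum degree at most $\Delta$, both the worst-case unavoidable gain and the least lead that guarantees a possible winner are $\Theta(\Delta\log m)$.*

*Proof.* The upper bounds are Theorem 1 and Corollary 1. For bounded $m$, the lower bounds follow from the $K_{\Delta,\Delta}$ example. Otherwise apply Theorem 4 with $t=\lfloor\Delta/2\rfloor$ and the largest $p$ such that $p3^p+p<m$. Then $p=\Theta(\log m)$.

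For the lead, add isolated agents until all these candidates have the same support $s$. Add a candidate $c^*$ with $s+\lceil t(p-1)/2\rceil-1$ isolated supporters. In every order, some other candidate scores more than $c^*$. In each construction, candidates without supporters bring the total to $m$. ∎

## 8 Conclusions

Every imitative social poll has a voting order whose error does not depend on the number of agents. In this order all losses are below $2\Delta$ and all gains are at most $2\Delta\ln m$. Over all imitative polls, the first bound is exact, and the second has the right order of growth for $\Delta\ge2$.

Two questions remain open. First, we do not know whether the logarithmic factor is needed in the refined model, where ties among friends give additional ways to stop a cascade. Second, our proof works in a complex of exponential size. Independent transversals can be found in expected polynomial time when the classes have size $(2+\epsilon)\Delta$, for fixed $\epsilon>0$ [8]. It would be interesting to find an order with error $O(\Delta\log m)$ as efficiently.

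## References

[1] R. Aharoni and P. Haxell. Hall's theorem for hypergraphs. *Journal of Graph Theory* 35, 2000.

[2] A. Björner and G. Kalai. An extended Euler–Poincaré theorem. *Acta Mathematica* 161, 1988.

[3] F. Chierichetti, J. Kleinberg and A. Panconesi. How to schedule a cascade in an arbitrary graph. In *Proc. EC*, 2012.

[4] S. Eilenberg and S. Mac Lane. Acyclic models. *American Journal of Mathematics* 75, 1953.

[5] K. Fan. Combinatorial properties of certain simplicial and cubical vertex maps. *Archiv der Mathematik* 11, 1960.

[6] M. J. Fischer, N. A. Lynch and M. S. Paterson. Impossibility of distributed consensus with one faulty process. *Journal of the ACM* 32, 1985.

[7] S. Gaspers, V. Naroditskiy, N. Narodytska and T. Walsh. Possible and necessary winner problem in social polls. arXiv:1302.1669, 2013.

[8] A. Graf, D. G. Harris and P. Haxell. Algorithms for weighted independent transversals and strong colouring. In *Proc. SODA*, 2021. arXiv:1907.00033.

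[9] M. Hajiaghayi, H. Mahini and A. Sawant. Scheduling a cascade with opposing influences. arXiv:1311.5925, 2013.

[10] P. Haxell. A note on vertex list colouring. *Combinatorics, Probability and Computing* 10, 2001.

[11] P. Haxell and R. Wdowinski. Degree criteria and stability for independent transversals. arXiv:2305.10595, 2023.

[12] M. Herlihy and N. Shavit. The topological structure of asynchronous computability. *Journal of the ACM* 46, 1999.

[13] H. W. Kuhn. Some combinatorial lemmas in topology. *IBM Journal of Research and Development* 4, 1960.

[14] K. Lu, J. Chong, M. Lu and J. Gao. Enabling asymptotic truth learning in a social network. arXiv:2410.04317, 2024.

[15] R. Meshulam. The clique complex and hypergraph matching. *Combinatorica* 21, 2001.

[16] R. Meshulam. Domination numbers and homology. *Journal of Combinatorial Theory, Series A* 102, 2003.

[17] V. Pratt. Modeling concurrency with geometry. In *Proc. POPL*, 1991.

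[18] T. Szabó and G. Tardos. Extremal problems for transversals in graphs with bounded degree. *Combinatorica* 26, 2006.
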